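# A Short Proof of Convergence for the Graph Allen–Cahn Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** The graph Allen–Cahn scheme is a semi-implicit method for classifying the nodes of a weighted graph. Luo and Bertozzi showed that, under a stepsize restriction that does not involve the graph, its iterates stay bounded, lower the energy, and converge when an a posteriori condition holds. We give a short, self-contained proof of this theorem for both the unnormalized and the symmetric Laplacian, and obtain a geometric rate. An elementary count of the stationary points then gives convergence without the a posteriori condition. We also correct the published stepsize bound, which is too large when $\epsilon>1$ and a fidelity term is present.

## 1 Introduction

Diffuse interface methods partition a graph by minimizing a smooth substitute for the graph cut. They were introduced for semi-supervised classification by Bertozzi and Flenner [2], and Luo and Bertozzi [6] analyzed the choice of stepsize. This paper gives a simpler proof of the main theorem of [6].

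Take a graph on $N$ nodes with symmetric weights $w_{ij}\ge0$ and degrees $d_i=\sum_jw_{ij}>0$. Put $D=\operatorname{diag}(d_i)$ and $\rho=\max_id_i/\min_id_i$. The unnormalized and symmetric Laplacians are
$$L^u=D-(w_{ij}),\qquad L^s=D^{-1/2}L^uD^{-1/2}.$$
Both are symmetric and positive semidefinite, with nonpositive off-diagonal entries.

Fix $\epsilon>0$, a fidelity strength $\eta\ge0$, and labels $y\in[-1,1]^N$. Let $\Lambda$ be the diagonal $0$–$1$ matrix marking the labeled nodes. The Ginzburg–Landau energy with fidelity is
$$E(u)=\frac\epsilon2\langle u,Lu\rangle+\frac1{4\epsilon}\sum_i(u_i^2-1)^2+\frac\eta2\langle u-y,\Lambda(u-y)\rangle. \tag{1}$$
With the cube taken entrywise, the graph Allen–Cahn scheme is
$$\frac{u^{k+1}-u^k}{dt}=-\epsilon Lu^{k+1}-\frac1\epsilon\big((u^k)^3-u^k\big)-\eta\Lambda(u^k-y). \tag{2}$$

**Theorem 1** *Let $L=L^u$, or let $L=L^s$ and $\rho\le4$. Suppose that $\|u^0\|_\infty\le1$ and*
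$$0<dt\le\frac{\epsilon}{2+\epsilon\eta}. \tag{3}$$

*(a) For all $k$, $\|u^k\|_\infty\le1$ if $L=L^u$, and $\|u^k\|_\infty\le2$ if $L=L^s$.*

*(b) $E(u^k)$ is nonincreasing, $\sum_k\|u^{k+1}-u^k\|^2<\infty$, and every limit point of $\{u^k\}$ is a stationary point of $E$.*

*(c) Under the a posteriori condition $\liminf_k\min_i|u^k_i|>1/\sqrt3$, the iterates converge at a geometric rate to a stationary point.*

*(d) The iterates converge to a stationary point even without that condition.*

Apart from the rate, (a)–(c) are the main theorem of [6] (Propositions 1, 5, 6 and 9–11 there). The stepsize range printed in [6, Proposition 9] is
$$dt\le\min\Big(\frac{\epsilon}{2+\eta},\frac{2\epsilon}{2+\epsilon\eta}\Big). \tag{4}$$
If $\epsilon\le1$ or $\eta=0$, every positive stepsize in (4) satisfies (3). Otherwise (4) needs correction. We show in Section 5 that (a) can fail for every stepsize beyond (3), and that the energy can increase within (4). Thus (3) is the exact range in which the theorem holds for all graphs and data. The separate results of [6] on spectral truncation and multiclass classification are not treated here.

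The closest other work is that of Tang and Yang [9] and Tang [8], who prove boundedness and energy decay on finite difference grids without fidelity. Like them and [6], we first use a maximum principle and then a Taylor expansion. Li [5] studies the invariant intervals of the cubic forward step. For convergence, [6] shows that the relevant stationary points are isolated and then analyzes the set of limit points. One can also deduce (d) from boundedness and an energy estimate by the general theory based on the Łojasiewicz inequality [1], so in (d) our contribution is only the elementary proof.

The simplifications are as follows.

- The forward step is a convex combination of three numbers. This gives (a) for both Laplacians at once, with or without fidelity. It replaces the three cubic extremal problems and the transformed scheme in [6, Section 2].
- Parts (b) and (c) come from bounds on one diagonal matrix, the Jacobian of the forward step. In (c), successive increments simply contract. Isolation of stationary points and the structure of the limit set play no role.
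- Part (d) follows by linear algebra, without the Łojasiewicz inequality: $E$ has at most $3^N$ stationary points.

Section 2 proves (a), and Section 3 proves (b)–(d). These two sections are the entire proof for $L^u$. Section 4 supplies one further estimate for $L^s$, and Section 5 gives the counterexample. References inside the proofs are for credit only.

We use the following notation.

- Absolute values and inequalities of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the semidefinite order.
- $h=dt/\epsilon$ and $s_i=dt\,\eta\Lambda_{ii}$. By (3), $2h+s_i\le1$.
- $B=I+dt\,\epsilon L\succeq I$, and $\delta^k=u^{k+1}-u^k$.
- $g(u)=(g_i(u_i))_i$ is the forward step, where $g_i(x)=x-h(x^3-x)-s_i(x-y_i)$. Its Jacobian is $G(u)=\operatorname{diag}(g_i'(u_i))$.
- $\psi_i=1$ if $L=L^u$, and $\psi_i=(d_i/\min_jd_j)^{1/2}$ if $L=L^s$. In both cases $B\psi=\psi$ and $1\le\psi_i\le2$.

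In this notation, (1) and (2) give
$$Bu^{k+1}=g(u^k),\qquad dt\,\nabla E(u)=Bu-g(u). \tag{5}$$

## 2 Maximum Principle and $L^\infty$ Bounds

Part (a) is contained in the next statement.

**Proposition 1 (Boundedness)** *For all $k\ge0$, $|u^k|\le\psi$.*

We use the discrete maximum principle in its usual form.

**Lemma 1 (Maximum Principle)** *If $Bx\ge0$, then $x\ge0$. Equivalently, $B^{-1}$ has nonnegative entries.*

*Proof* Let $r=\min_jx_j/\psi_j$ be attained at $i$. The vector $x-r\psi$ is nonnegative and vanishes at $i$, so $[B(x-r\psi)]_i\le0$. Hence $r\psi_i\ge[Bx]_i\ge0$. ∎

*Proof (Proposition 1)* Write the forward step as a convex combination, a device that [6, Lemma 8] uses for the multiclass potential:
$$g_i(x)=(1-2h-s_i)\,x+2h\,\frac{3x-x^3}{2}+s_i\,y_i.$$
At $x=2\sin\theta$ the fraction equals $\sin3\theta$, so its absolute value is at most $1$ for $|x|\le2$. Therefore $|u^k|\le\psi$ implies
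$$|g(u^k)|\le\psi-2h(\psi-\mathbf 1)\le\psi. \tag{6}$$
Lemma 1 gives $|u^{k+1}|\le B^{-1}\psi=\psi$. The claim follows by induction from $|u^0|\le\mathbf 1\le\psi$. ∎

## 3 Energy Method and $L^2$ Bounds

We now prove monotonicity and convergence. Since $g_i'(x)=1-s_i-h(3x^2-1)$ and $0\le s_i\le1-2h$,
$$3h(1-x^2)\le g_i'(x)\le1-h(3x^2-1). \tag{7}$$
Call $\xi\in\mathbb R^N$ an *intermediate point* of step $k$ if each $\xi_i$ lies between $u_i^k$ and $u_i^{k+1}$. We need a constant $\kappa\in[0,1)$ such that
$$G(\xi)\succeq-\kappa B\quad\text{at every intermediate point.} \tag{8}$$
For $L^u$ we have $|\xi_i|\le1$, so (7) gives (8) with $\kappa=0$. For $L^s$, Section 4 gives $\kappa=35/36$.

### 3.1 Monotonicity and Convergence

**Proposition 2 (Monotonicity)** *For all $k\ge0$,*
$$E(u^k)-E(u^{k+1})\ge\frac{1-\kappa}{2\,dt}\|\delta^k\|^2.$$
*Consequently, part (b) of Theorem 1 holds.*

*Proof* By (5), $dt\,\nabla E(u^k)=-B\delta^k$ and $dt\,\nabla^2E=B-G$. Taylor's formula gives an intermediate point $\xi$ with
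$$dt\,\big(E(u^k)-E(u^{k+1})\big)=\tfrac12\big\langle\delta^k,(B+G(\xi))\delta^k\big\rangle\ge\tfrac{1-\kappa}2\|\delta^k\|^2,$$
where we used (8) and $B\succeq I$. Since $E\ge0$, summing yields $\sum_k\|\delta^k\|^2<\infty$. Thus $\nabla E(u^k)=-B\delta^k/dt\to0$, and all limit points are stationary. ∎

**Proposition 3 (Geometric Convergence)** *If $\liminf_k\min_i|u_i^k|>1/\sqrt3$, then $u^k$ converges at a geometric rate to a stationary point.*

*Proof* By (5) and the mean value theorem in each coordinate,
$$B\delta^{k+1}=g(u^{k+1})-g(u^k)=G(\xi^k)\delta^k$$
for an intermediate point $\xi^k$ of step $k$. Since $\delta^k\to0$, there is $\gamma>0$ with $3(\xi_i^k)^2-1\ge\gamma$ for all $i$ and all large $k$.

Put $q=\max(\kappa,1-h\gamma)\in[0,1)$. For large $k$, (7) and (8) give $-qB\preceq G(\xi^k)\preceq qB$. So the symmetric matrix $B^{-1/2}G(\xi^k)B^{-1/2}$ has norm at most $q$, and
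$$\|B^{1/2}\delta^{k+1}\|\le q\,\|B^{1/2}\delta^k\|.$$
Hence $\sum_k\delta^k$ converges geometrically. The limit of $u^k$ is stationary by Proposition 2. ∎

This establishes (a)–(c), which make up the theorem of [6].

### 3.2 Removing the A Posteriori Condition

The next result is part (d), and it does not use Proposition 3. Its proof combines the standard monomial count for polynomial systems [3, Chapter 5, §3] with a classical observation on sequences whose increments vanish (see [7] and [6, Lemma 5]).

**Proposition 4 (Unconditional Convergence)** *The set $S$ of stationary points of $E$ has at most $3^N$ elements, and $u^k$ converges to one of them.*

*Proof* The equations $\nabla E(u)=0$ have the form $u_i^3=\ell_i(u)$, with each $\ell_i$ affine. On $S$, a monomial divisible by some $u_i^3$ therefore equals a polynomial of lower total degree. By induction, every polynomial agrees on $S$ with a linear combination of the $3^N$ monomials whose exponents are all at most $2$. Polynomials can take arbitrary values on any finite set of points, so $|S|\le3^N$.

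The sequence $u^k$ is bounded and its limit points lie in $S$. Hence there are $p^k\in S$ with $u^k-p^k\to0$. Since $\delta^k\to0$, also $p^{k+1}-p^k\to0$. As $S$ is finite, $p^k$ is eventually constant. ∎

## 4 Analysis of the Symmetric Laplacian

It remains to prove (8) for $L^s$. The argument sketched in [6] bounds the second derivative of the potential on $[-2,2]$. That gives $g_i'\ge1-s_i-11h$, which yields (8) immediately when $dt<2\epsilon/(11+\epsilon\eta)$. To cover the whole range (3), we use the slack in (6).

**Proposition 5 (Jacobian Bound)** *If $L=L^s$ and $\rho\le4$, then (8) holds with $\kappa=35/36$.*

*Proof* Let $z=2hB^{-1}(\psi-\mathbf 1)\ge0$. By (6) and Lemma 1, $|u^k|\le\psi-z$ for $k\ge1$. So every intermediate point satisfies $|\xi_i|\le m_i:=\max(1,\psi_i-z_i)$. By (7), it suffices to show that
$$K=\kappa B-3h\operatorname{diag}(m_i^2-1)\succeq0.$$

We first check that $Kz\ge0$, that is,
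$$3h(m_i^2-1)z_i\le\kappa\cdot2h(\psi_i-1). \tag{9}$$
This is clear if $m_i=1$. Otherwise put $r=m_i-1\in(0,1]$. Since $\psi_i\le2$, we have $z_i=\psi_i-1-r\le(1-r)(\psi_i-1)$. Then (9) follows from
$$(m_i^2-1)(1-r)=2r(1-r)+r^2(1-r)\le\tfrac12+\tfrac4{27}=\tfrac23\kappa.$$

The matrix $K$ is symmetric with nonpositive off-diagonal entries. If all $z_i>0$, expanding the squares verifies the ground state identity (compare [4]):
$$\langle x,Kx\rangle=\sum_i\frac{[Kz]_i}{z_i}x_i^2-\sum_{i<j}K_{ij}z_iz_j\Big(\frac{x_i}{z_i}-\frac{x_j}{z_j}\Big)^2\ge0. \tag{10}$$

If some $z_i=0$, then $0\le2h(\psi_i-1)=\sum_{j\ne i}B_{ij}z_j\le0$. This forces $m_i=\psi_i=1$, and $B_{ij}=0$ whenever $z_j>0$. So $K$ splits into two diagonal blocks. The block on $\{z=0\}$ is a principal submatrix of $\kappa B\succeq0$, and (10) applies to the block on $\{z>0\}$. ∎

The proof of Theorem 1 is complete.

## 5 A Counterexample for Larger Stepsizes

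This section is not needed for the proof. It shows why (3) must replace (4).

**Proposition 6 (Sharpness of the Stepsize)** *Take two nodes joined by an edge of weight $1$, so that $L^u=L^s$. Let $\Lambda=I$ and $y=\mathbf 1$.*

1. *For every $dt>\epsilon/(2+\epsilon\eta)$, there is $u^0$ with $\|u^0\|_\infty\le1<\|u^1\|_\infty$.*
2. *The values $\epsilon=4$, $\eta=1$, $dt=4/3$ satisfy (4), but $u^0=0$ gives $E(u^2)>E(u^1)$.*

*Proof* Since $B\mathbf 1=\mathbf 1$, the scheme sends $x\mathbf 1$ to $g_1(x)\mathbf 1$.

In the first case, $g_1(1)=1$ and $g_1'(1)=1-dt(2/\epsilon+\eta)<0$. Hence $g_1(x)>1$ for $x$ slightly below $1$.

In the second case, $g_1(x)=(4-x^3)/3$, so $u^1=\frac43\mathbf 1$ and $u^2=\frac{44}{81}\mathbf 1$. Since $E(x\mathbf 1)=\frac18(x^2-1)^2+(x-1)^2$,
$$E(u^1)=\frac{121}{648}<\frac15<\Big(\frac{37}{81}\Big)^2<E(u^2).\qquad∎$$

## 6 Discussion

Under the graph-independent restriction (3), the forward step is an average, and this keeps the iterates bounded. A lower bound on its Jacobian makes the energy decrease, and an upper bound makes the increments contract. The a posteriori condition of [6] provides a rate, while convergence itself holds because the stationary set is finite.

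Two questions are left open here. The count in Proposition 4 needs each stationary equation to have a pure cube as its leading term. Spectral truncation and the multiclass potential lose this form, and an equally elementary convergence proof for them would be useful. It would also be useful to know the largest degree ratio $\rho$ for which the symmetric scheme is monotone throughout (3).
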